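# Group-Control of Microrobot Swarms: The Minimum Number of Groups and the Cost of Long-Range Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number $m$ of groups limits the motion of $n$ microrobots that share one turning radius and one global signal. Li, Mehri Shervedani, Žefran and Paprotny obtained Small-Time Local Controllability (STLC) in positions with $\log_2(n+2)+1$ groups, using exponentially many control steps. We show that, with the robots confined near their starting points, the exact minimum is $\lceil\log_2(n+1)\rceil+1$. We then consider the open plane and disregard collisions. With the minimum number of groups, $20n$ steps reach any goal, and $2n$ steps are necessary for almost every goal. Our main result concerns the *stretch*, the worst-case execution time per unit distance for distant goals. Whenever $m$ exceeds the minimum, the optimal stretch has order $\max\{1,\sqrt{n/(m\ln m)}\}$. If $\ln n\ll m\ll n/\ln n$, it equals $(1+o(1))\sqrt{2n/(m\ln m)}$. If $n=2^{m-1}-2$, as in the original scheme, it has the larger order $\sqrt n$.

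## 1 Introduction

Tasks such as microassembly require many microrobots to reach individual goals. Robots at this scale are usually driven by a common field, so one signal must steer the whole swarm.

One way to separate their motions is to make the robots physically different. Selective response uses different voltage thresholds [4]. Ensemble control uses different turning rates and finds the translation lengths from a linear system [5]. Both methods need more distinguishable robots as the swarm grows.

Group-control instead equips MicroStressBots [3] with physical finite-state machines [6] and addresses them in overlapping groups. Li, Žefran and Paprotny [2] established accessibility in positions with $\log_2(n+2)$ groups and conjectured global controllability. Li, Mehri Shervedani, Žefran and Paprotny [1] added a group that rotates every robot and proved STLC in positions. Theirs is the strongest earlier result for this model that we know of.

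Their construction is expensive as a motion plan. Isolating one robot takes a number of steps exponential in $n$. The robots are also moved one at a time, so moving each by a distance $D$ takes time at least $nD$ at unit speed. Faster parallel plans are explored in [1] by simulation, and additional physical groups are suggested there, but no optimal bound is given.

This paper sharpens the theorem of [1] and makes it quantitative. Theorem 1 characterizes the controllable and the STLC allocations. It corrects the minimum stated in [1] and proves the conjecture of [2]. The other results concern the open plane, with collisions disregarded. Theorem 2 gives explicit plans with $O(n)$ steps and time $O(D\sqrt n+n)$, in units of the turning radius. Theorem 3, the main result, determines the order of the optimal long-range execution time for every number of groups above the minimum. It also gives the leading constant when $\ln n\ll m\ll n/\ln n$. At the minimum number of groups, a gap remains for some $n$ slightly below a power of two (Remark 3).

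## 2 Background

### 2.1 Group-Control

There are $n$ robots and $m$ groups $G_1,\dots,G_m$, of which one is active at a time. Members of the active group move forward, and all other robots turn counterclockwise in place. The *code* $x_j\in\{0,1\}^m$ of robot $j$ has $x_{j,i}=1$ exactly when $j\in G_i$. An *allocation* is a choice of codes. We write $|x|$ for the number of ones in $x$.

### 2.2 Sidon Constants

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over tori use the uniform probability measure. Put $e_x(t)=e^{\mathrm i\langle x,t\rangle}$. For $A\subseteq\{0,1\}^k$ and $c\in\mathbb C^A$, define
$$P_c=\sum_{x\in A}c_xe_x,\qquad \operatorname{Sid}(A)=\max\{\|c\|_1:\|P_c\|_\infty\le1\},$$
where the supremum norm is taken over $\mathbb T^k$.

Extremal polynomials with a prescribed set of monomials have been studied extensively; see, for example, [8, 9]. Our problem requires choosing $A$, of given size, so that its Sidon constant $\operatorname{Sid}(A)$ is small. The closest constructions we know are the coin-weighing matrices of Lindström and of Cantor and Mills [11, 12], and Kahane's quasi-independent sets showing that the mesh condition for Sidon sets is sharp [13].

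We use three standard facts [8, 16]. A *Steinhaus variable* is uniform on the unit circle.

**(F1)** Independent Steinhaus variables $\zeta_x$ satisfy
$$\mathbb E\exp\Big(\lambda\operatorname{Re}\sum_x\zeta_xv_x\Big)\le e^{\lambda^2\|v\|_2^2/4}\qquad(\lambda\in\mathbb R).$$
Hence the expected maximum of $\operatorname{Re}\sum_x\zeta_xv_x$ over $M$ vectors with $\|v\|_2\le a$ is at most $a\sqrt{\ln M}$.

**(F2)** (Sudakov–Fernique.) Let $X,Y$ be continuous centered Gaussian processes on a compact set. If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. Also, the expected maximum of $M$ independent standard normal variables is $(1+o(1))\sqrt{2\ln M}$.

**(F3)** Let $\Pi_k(t)=2^{-k}\big|\sum_{x\in\{0,1\}^k}e_x(t)\big|=\prod_i|\cos(t_i/2)|$. For integers $p\ge2$,
$$\int\Pi_k^{2p}=\Big(4^{-p}\tbinom{2p}{p}\Big)^k\le\min\{3/8,\ p^{-1/2}\}^k .$$

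## 3 Modeling

As in [1], all robots have the same turning radius, which we take as the unit of length. Robot $j$ has position $p_j\in\mathbb C$ and orientation $\theta_j$. While $G_i$ is active,
$$\dot p_j=x_{j,i}\,e^{\mathrm i\theta_j}u,\qquad \dot\theta_j=(1-x_{j,i})\,u,\qquad u\ge0 .$$

A *step* $f_i(s)$ activates $G_i$ with total input $s\ge0$. A *plan* is a finite sequence of steps. Its *length* is the sum of the inputs, which is its execution time at speed $u=1$.

We measure displacements in the initial frame of each robot:
$$d_j=e^{-\mathrm i\theta_j(0)}\big(p_j-p_j(0)\big).$$
Let $\phi$ be the length executed so far, and let $-t_i$ be the part of it spent on $G_i$. Then
$$\theta_j-\theta_j(0)=\phi+\langle x_j,t\rangle .\tag{1}$$
The displacement $d\in\mathbb C^n$ therefore depends only on the plan, and all results hold from every initial state.

## 4 Controllability Analysis

**Definition 1.** An allocation is *controllable* if every $d\in\mathbb C^n$ is the displacement of a plan. It is *STLC* if, for every $\varepsilon>0$, the plans that keep $\|d\|_\infty\le\varepsilon$ throughout reach a neighborhood of $0$.

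If $u$ is unbounded, every plan can be executed arbitrarily quickly. The local content of STLC is then confinement, which is the property used in [1] to avoid obstacles. The formal definition in [1] does not mention confinement. The proof of Theorem 1 shows that, without it, reaching a neighborhood of $0$ is equivalent to controllability. Thus both readings are covered.

Call an allocation *admissible* if its codes are distinct and nonzero and some group, say $G_m$, is empty. We then put $k=m-1$, omit the last coordinate, and index the robots by their set of codes $A\subseteq\{0,1\}^k\setminus\{0\}$.

### 4.1 Control of Robot Orientation

For an admissible allocation and $0\le\psi<2\pi$, we use the primitive of [1, Proposition 1]:
$$h_i(\psi)=\big(f_i(\psi/2),\,f_m(\pi),\,f_i(\psi/2),\,f_m(\pi)\big).$$
Its two translations cancel. Modulo $2\pi$, it adds $\psi$ to $\phi$ and subtracts $\psi$ from $t_i$.

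Applying $h_1,\dots,h_k$ and then $f_m$ sets $(\phi,t)\in\mathbb T^{m}$ to any desired value without changing the positions. This *reorientation* has $4k+1$ steps and length at most $4\pi m$. If each $h_i(\psi)$ is replaced by $M$ copies of $h_i(\psi/M)$, no robot strays farther than $\pi/M$ during it.

### 4.2 Reachable Displacements

By (1), the possible displacements per unit input are the vectors
$$\big(x_i\,e^{\mathrm i\phi}e_x(t)\big)_{x\in A},\qquad 1\le i\le k,\quad(\phi,t)\in\mathbb T^m,\tag{2}$$
together with $0$. Their convex hull $K_A$ is compact and symmetric. Under the pairing $\operatorname{Re}\sum_xc_xd_x$, its support function is
$$\|c\|_A^*=\max_{i\le k}\Big\|\sum_{x\in A}x_ic_xe_x\Big\|_\infty .$$
This vanishes only at $c=0$, because the codes are distinct and nonzero. So $K_A$ is the unit ball of a norm $\|\cdot\|_A$.

Let $T_A(d)$ be the infimum of the lengths of plans with displacement $d$.

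**Proposition 1.** For every admissible $A$ and every $d$,
$$\|d\|_A\le T_A(d)\le\|d\|_A+8\pi nm .$$

*Proof.* A plan of length $\ell$ has displacement in $\ell K_A$, which gives the lower bound.

For $d\ne0$, the point $d/\|d\|_A$ lies on a supporting hyperplane of $K_A$. By Carathéodory's theorem in that hyperplane, $d$ is a nonnegative combination of at most $2n$ vectors (2), with coefficients summing to $\|d\|_A$. Realize each term by a reorientation followed by one step. ∎

### 4.3 The Minimum Number of Groups

**Theorem 1.**

(a) An allocation is controllable if and only if its codes are distinct and none consists entirely of zeros or entirely of ones. The minimum number of groups is $\lceil\log_2(n+2)\rceil$.

(b) An allocation is STLC if and only if it is admissible. The minimum number of groups is
$$m_0(n)=\lceil\log_2(n+1)\rceil+1 .$$

*Proof.* Robots with equal codes have equal $d_j$. A robot with the zero code has $d_j=0$, and one with the all-one code has $d_j\in[0,\infty)$. In each case the reachable set has empty interior.

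(a) Suppose none of these cases occurs, and let $\bar x_j=\mathbf 1-x_j$. For $\tau\in(0,2\pi)^m$ and a positive integer $M$, execute
$$f_1(\tau_1),\dots,f_m(\tau_m),\quad f_1(2\pi M),\dots,f_m(2\pi M),\quad f_1(2\pi-\tau_1),\dots,f_m(2\pi-\tau_m).$$
This plan restores all orientations. Its displacement is $\beta(\tau)+2\pi Mv(\tau)$, where $v_j(\tau)=|x_j|e_{\bar x_j}(\tau)$ and $\beta$ is continuous, bounded and independent of $M$.

Concatenate $3^m$ such plans with separate parameters. The displacement has the form $B+2\pi MF$, where $B$ sums the terms $\beta$ and $F$ sums the terms $v$. Consider the base point at which the parameters enumerate $\Gamma=\{\pi/3,\pi,5\pi/3\}^m$.

The functions $1$ and $e_{\pm\bar x_j}$, $1\le j\le n$, are mutually orthogonal on $\Gamma$. So $F$ vanishes at the base point. The image of its derivative there contains the vectors
$$\big(\mathrm i\,|x_j|\,|\bar x_j|\,e_{\bar x_j}(\tau)\big)_j,\qquad\tau\in\Gamma .$$
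By the same orthogonality, no nonzero real linear functional annihilates all of them. Hence $F$ has a continuous right inverse $R$ on a closed ball about $0$.

Given $d$, for large $M$ the map $z\mapsto(d-B(R(z)))/(2\pi M)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $z$. The plan with parameters $R(z)$ has displacement $d$. There are $2^m-2$ permitted codes, which gives the minimum.

(b) Let $A$ be admissible and $\|d\|_A\le\varepsilon/2$. Use the plan of Proposition 1, with reorientations whose excursions are at most $\varepsilon/2$. All robots stay within $\varepsilon$ of their starting points, so $A$ is STLC.

Conversely, suppose no group is empty. During an initial part of a plan of length $\ell\le1$, every robot turns by at most one radian. Since $\cos1>1/2$ and every step moves some robot, we have $\operatorname{Re}d_j\ge0$ for all $j$ and $\sum_j\operatorname{Re}d_j\ge\ell/2$. A plan that keeps $\|d\|_\infty\le1/(4n)$ therefore has length less than $1$, and it cannot make any $\operatorname{Re}d_j$ negative. So an empty group is necessary, and $2^{m-1}-1$ codes remain available. ∎

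## 5 Motion Planning

From here on the workspace is the whole plane, and collisions are disregarded.

### 5.1 Plans with a Linear Number of Steps

**Theorem 2.** Take any admissible allocation with $m_0(n)$ groups. Every $d$ with $\|d\|_\infty\le D$ is reached exactly by a plan with at most $20n$ steps and length at most $7D\sqrt n+18\pi n$. For every allocation, with any number of groups, plans with fewer than $2n$ steps reach only a set of measure zero.

*Proof.* Here $2^k\le2n$. Extend $d$ by zero to $\{0,1\}^k$. For $z\in\{0,1\}^{i-1}$, form the difference and its Walsh expansion
$$F_i(z)=d_{(z,1,0,\dots,0)}-d_{(z,0,0,\dots,0)}=\sum_{y\in\{0,1\}^{i-1}}a_{i,y}(-1)^{\langle y,z\rangle}.$$
Pad each $y$ with zeros to length $k$. Since $d_0=0$, telescoping gives
$$d_x=\sum_{i=1}^kx_iF_i(x_1,\dots,x_{i-1})=\sum_{i,y}a_{i,y}\,x_i\,e_x(\pi y).$$
There are $2^k-1<2n$ terms. By Parseval's identity and Cauchy–Schwarz,
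$$\sum_{i,y}|a_{i,y}|\le\sum_{i=1}^k2D\,2^{(i-1)/2}\le\frac{2D\sqrt{2n}}{\sqrt2-1}\le7D\sqrt n .$$

Process $i=1,\dots,k$ in order. For each $i$, list the words $y$ along a Gray code that starts at the last word used, initially $0$. Consecutive words then differ in at most one coordinate. Realize the term $(i,y)$ as follows.

1. Set $t=\pi y$ with at most one primitive $h_{i'}(\pi)$.
2. Set $\phi=\arg a_{i,y}$ with one step $f_m$.
3. Execute $f_i(|a_{i,y}|)$.
4. Restore $t_i$ with one primitive $h_i$.

This takes at most ten steps and length at most $|a_{i,y}|+9\pi$, which proves the first claim.

For the second, there are finitely many sequences of fewer than $2n$ groups. For each, the displacement in $\mathbb R^{2n}$ is a smooth function of fewer than $2n$ real variables. ∎

### 5.2 Stretch

We borrow the term stretch from coordinated motion planning [7].

**Definition 2.** The *stretch* of an admissible allocation is
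$$\sigma(A)=\lim_{D\to\infty}\frac1D\sup_{\|d\|_\infty\le D}T_A(d).$$
For $m\ge m_0(n)$, let $\sigma(n,m)$ be its minimum over admissible allocations of $n$ robots to $m$ groups.

By Proposition 1 and duality, the limit exists and
$$\sigma(A)=\max_{\|d\|_\infty\le1}\|d\|_A=\max_{c\ne0}\frac{\|c\|_1}{\|c\|_A^*}\ \ge 1.\tag{3}$$
For every $D$, the worst-case time lies between $\sigma(A)D$ and $\sigma(A)D+8\pi nm$. Robots can be discarded and empty groups added, so $\sigma(n,m)$ is nondecreasing in $n$ and nonincreasing in $m$.

**Remark 1.** By subdividing segments and using confined reorientations, the swarm can follow any polygonal path in $\mathbb C^n$ to any tolerance. If reorientations are treated as instantaneous, as in [1], this takes time at most $\sigma(A)$ times the $\ell_\infty$-length of the path.

**Theorem 3.**

(a) There is an absolute constant $c_0>0$, and for each $\eta\in(0,1/2]$ a constant $C_\eta$, such that whenever $n\le(1-\eta)2^{m-1}$,
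$$c_0\max\Big\{1,\sqrt{\frac n{m\ln m}}\Big\}\le\sigma(n,m)\le C_\eta\max\Big\{1,\sqrt{\frac n{m\ln m}}\Big\}.$$
The choice $\eta=1/2$ covers every $m>m_0(n)$. The lower bound holds for all $m\ge m_0(n)$.

(b) If $m/\ln n\to\infty$ and $n/(m\ln m)\to\infty$, then
$$\sigma(n,m)=(1+o(1))\sqrt{\frac{2n}{m\ln m}} .$$

(c) If $2^{m-1}-2^{(m-1)/2}\le n<2^{m-1}$, then $\sqrt n/4\le\sigma(n,m)\le7\sqrt n$.

**Remark 2.** Bounded stretch is attainable exactly when $m=\Omega(n/\ln n)$. For $n=2^k-2$, the allocation of [1] has stretch $\Theta(\sqrt n)$. With one more group and reassigned codes, the optimum falls to $\Theta\big(\sqrt{n/(\ln n\,\ln\ln n)}\big)$.

The proof occupies the rest of this section and Section 6. It starts from the following comparison.

**Proposition 2.** For admissible $A$, we have $\operatorname{Sid}(A)\le\sigma(A)$, with equality if some group contains every robot. If $|x|\ge k/3$ for all $x\in A$, then $\sigma(A)\le3\operatorname{Sid}(A)$.

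*Proof.* Let $t'$ be obtained from $t$ by adding $\pi$ to $t_i$. Then $\sum_xx_ic_xe_x(t)=\frac12(P_c(t)-P_c(t'))$. Hence $\|c\|_A^*\le\|P_c\|_\infty$, with equality if some coordinate equals $1$ throughout $A$. Now apply (3).

For the last claim, put $c'_x=|x|c_x/k$. Averaging over $i$ gives $\|P_{c'}\|_\infty\le\|c\|_A^*$. Therefore $\|c\|_1\le3\|c'\|_1\le3\operatorname{Sid}(A)\|c\|_A^*$. ∎

### 5.3 Lower Bounds

The first bound is a Kahane–Salem–Zygmund argument [8], arranged to keep the leading constant.

**Proposition 3.** Every admissible $A$ satisfies $\sigma(A)\ge c_0\sqrt{n/(m\ln m)}$ for an absolute $c_0>0$. As $m\to\infty$, uniformly in $n$ and $A$,
$$\sigma(A)\ge(1-o(1))\sqrt{2n/(m\ln m)} .$$

*Proof.* For $\omega=(\phi,t)\in\mathbb T^m$, let $v(\omega)=(e^{\mathrm i\phi}e_x(t))_{x\in A}$. Put $q_l=2^l\lceil\pi\sqrt m\rceil$, and let $V_l$ be the image under $v$ of the grid of mesh $2\pi/q_l$. Then
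$$\ln|V_l|\le H_l:=m\big(\tfrac12\ln m+l+2\big).$$

Round the coordinates of $\omega$ to neighboring grid values, independently and without bias. Each error has variance at most $(\pi/q_l)^2$. The expected squared distance between $v(\omega)$ and its rounded version is thus at most $nm\pi^2/q_l^2\le4^{-l}n$. So some $v_l\in V_l$ lies within $2^{-l}\sqrt n$ of $v(\omega)$.

Write $v(\omega)=v_{l_0}+\sum_{l>l_0}(v_l-v_{l-1})$. The $l$th increment has norm at most $3\cdot2^{-l}\sqrt n$ and takes at most $e^{2H_l}$ values. For independent Steinhaus coefficients $c_x$, (F1) gives
$$\mathbb E\|P_c\|_\infty=\mathbb E\sup_\omega\operatorname{Re}\sum_xc_xv_x(\omega)\le\sqrt{nH_{l_0}}+3\sum_{l>l_0}2^{-l}\sqrt{2nH_l}.$$
Take $l_0=\lceil\sqrt{\ln m}\rceil$. The right side is $O(\sqrt{nm\ln m})$ for all $m\ge2$, and it is $(1+o(1))\sqrt{\frac12nm\ln m}$ as $m\to\infty$. Since $\|c\|_1=n$, Proposition 2 completes the proof. ∎

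When almost all codes are in use, the Rudin–Shapiro polynomials [10] give a stronger bound.

**Proposition 4.** With $N=2^k$, every admissible $A$ satisfies $\sigma(A)\ge n/(\sqrt{2N}+N-n)$.

*Proof.* Let $c_x=(-1)^{x_1x_2+\dots+x_{k-1}x_k}$. Put $D_i=\operatorname{diag}(1,e^{\mathrm it_i})$ and $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Then
$$\sum_{x\in\{0,1\}^k}c_xe_x(t)=(1,1)\,D_1HD_2H\cdots HD_k\,(1,1)^{\mathsf T}.$$
Since $H$ has operator norm $\sqrt2$, this has modulus at most $\sqrt{2N}$. Restricting to $A$ removes $N-n$ terms of modulus one. Apply Proposition 2. ∎

## 6 Instantiations of the Group Allocation

Two allocations match Proposition 3. A random one handles $m=O(\ln n)$, and a structured one handles larger $m$. Throughout this section, the $\gamma_x$ are independent complex variables whose real and imaginary parts are independent standard normal variables.

### 6.1 Few Groups: A Random Allocation

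Let $N=2^k$ and $\mathcal B=\{c\in\mathbb C^{\{0,1\}^k}:\|P_c\|_\infty\le1\}$. We first bound the Gaussian width of $\mathcal B$. The exponential weight in the proof is of the kind used in Kahane's multiplicative chaos [14].

**Lemma 1.** For all sufficiently large $k$,
$$\mathbb E\sup_{c\in\mathcal B}\Big|\sum_xc_x\gamma_x\Big|\le5\sqrt{\frac N{k\ln k}} .$$

*Proof.* For $\omega=(\phi,t)\in\mathbb T^{k+1}$, put $\chi_x(\omega)=e^{\mathrm i\phi}e_x(t)$ and
$$Y=N^{-1/2}\operatorname{Re}\sum_x\bar\gamma_x\chi_x,\qquad\rho=N^{-1}\operatorname{Re}\sum_x\chi_x .$$
The Gaussian process $Y$ has variance one and covariance $\rho(\omega-\omega')$. Also $|\rho(\omega)|\le\Pi_k(t)$ and $\int Y\chi_x=\gamma_x/(2\sqrt N)$.

Set
$$\lambda=\sqrt{\tfrac15k\ln k},\qquad W=e^{-\lambda^2/2}\sinh(\lambda Y),\qquad Z=W-\lambda Y .$$
Since $|\sinh|\le\cosh$, we have $\mathbb E|W(\omega)|\le1$. With $\rho$ evaluated at $\omega-\omega'$, the Gaussian moment generating function gives
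$$\mathbb E\,W(\omega)W(\omega')=\sinh(\lambda^2\rho),\qquad\mathbb E\,W(\omega)Y(\omega')=\lambda\rho .$$
Consequently $\mathbb E\,Z(\omega)Z(\omega')=\sinh(\lambda^2\rho)-\lambda^2\rho$.

Every $c\in\mathcal B$ satisfies $|\sum_xc_x\chi_x|\le1$, and hence $\|c\|_2\le1$. Therefore
$$\frac{\lambda}{2\sqrt N}\Big|\sum_xc_x\gamma_x\Big|=\Big|\int(W-Z)\sum_xc_x\chi_x\Big|\le\int|W|+\Delta,\tag{4}$$
where $\Delta^2=\sum_x|\int Z\chi_x|^2$ does not depend on $c$. From the covariance of $Z$,
$$\mathbb E\Delta^2=N\int\rho\,\big(\sinh(\lambda^2\rho)-\lambda^2\rho\big)\le\sum_{p\ge2}\frac{\lambda^{4p-2}}{(2p-1)!}\,2^k\int\Pi_k^{2p}.$$

Apply (F3). The terms with $p\le\sqrt k$ sum to at most $\sqrt k\,\lambda^{4\sqrt k}(3/4)^k=o(1)$. The remaining terms sum to at most
$$e^{\lambda^2}(2k^{-1/4})^k=(2k^{-1/20})^k=o(1).$$
By (4), the expected supremum is at most $(2+o(1))\sqrt N/\lambda$. Finally, $2\sqrt5<5$. ∎

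We now pass from random displacements to all displacements by discarding codes at random. Random selection followed by symmetrization is a standard method for sets of characters; compare [15].

**Proposition 5.** Fix $\eta\in(0,1/2]$. For all sufficiently large $k$, there is an admissible $A\subseteq\{0,1\}^k$ with $|A|\ge(1-\eta)N$ and
$$\sigma(A)\le\frac{78}\eta\sqrt{\frac N{k\ln k}} .$$

*Proof.* Let $\delta_x$ be independent Bernoulli variables of mean $\delta=1-\eta/2$, and let $A'=\{x:\delta_x=1\}$. If $c$ is supported on $A'$, then $\sum_x(\delta_x-\delta)|c_x|=\frac\eta2\|c\|_1$. Hence
$$\frac\eta2\operatorname{Sid}(A')\le\sup_{c\in\mathcal B}\sum_x(\delta_x-\delta)|c_x| .$$

Take independent copies $\delta'_x$, uniform signs $\epsilon_x$ and standard normal variables $\xi_x$. Then
$$\begin{aligned}
\frac\eta2\,\mathbb E\operatorname{Sid}(A')
&\le\mathbb E\sup_{\mathcal B}\sum_x(\delta_x-\delta_x')|c_x|
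\le\mathbb E\sup_{\mathcal B}\sum_x\epsilon_x|c_x|\\
&\le\sqrt{\frac\pi2}\;\mathbb E\sup_{\mathcal B}\sum_x\xi_x|c_x|
\le\sqrt{\frac\pi2}\;\mathbb E\sup_{\mathcal B}\operatorname{Re}\sum_x\gamma_xc_x .
\end{aligned}$$
The first three inequalities follow from Jensen's inequality. The second uses that $\delta_x-\delta'_x$ is distributed as a uniform sign times an independent $\{0,1\}$-valued variable. The third uses $\mathbb E|\xi_x|=\sqrt{2/\pi}$. The fourth is (F2), since $\big||a|-|b|\big|\le|a-b|$.

By Lemma 1 and Markov's inequality, $\operatorname{Sid}(A')\le(26/\eta)\sqrt{N/(k\ln k)}$ with probability at least $1/2$.

Only $o(N)$ words have weight below $k/3$, and $|A'|/N\to\delta$ in probability. Thus $A=\{x\in A':|x|\ge k/3\}$ has at least $(1-\eta)N$ elements with probability tending to one. When both events occur, Proposition 2 gives $\sigma(A)\le3\operatorname{Sid}(A')$, as required. ∎

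### 6.2 Many Groups: A Structured Allocation

At most $m$ orientations can be prescribed exactly [1, Proposition 3]. However, about $m\log m$ can be prescribed to a fixed accuracy. The following construction adapts the triangular coin-weighing matrices of [11, 12].

**Lemma 2.** Let $q\ge3$ and $\kappa\ge8$ be integers, and put
$$Q=2^q,\qquad\alpha=\cos(2\pi/Q),\qquad L=\Big\lfloor\frac{\kappa(\log_2\kappa-3)}{2q}\Big\rfloor .$$
There are $y_1,\dots,y_L\in\{0,1\}^\kappa$ with the following property. For every $\beta\in\mathbb T^L$, some random $t\in\mathbb T^\kappa$ satisfies $\mathbb E\,e_{y_l}(t)=\alpha e^{\mathrm i\beta_l}$ for all $l$.

*Proof.* Index the coordinates by the family $\mathcal D$ of supports of the binary expansions of $0,\dots,\kappa-1$. This family is closed under taking subsets. Bit $a$ is set in at least $\kappa/2-2^a$ of these integers. Summing over $0\le a<\lfloor\log_2\kappa\rfloor$ gives
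$$\sum_{S\in\mathcal D}|S|\ge\frac\kappa2(\log_2\kappa-3).$$

For each nonempty $S\in\mathcal D$ and each integer $0\le a<|S|/q$, choose a family $\mathcal E_{S,a}$ of $Q^a$ subsets of $S$ of even size. This is possible because $Q^a\le2^{|S|-1}$. For $U\in\mathcal D$, define
$$y_{S,a}(U)=\mathbf 1[U\cap S\in\mathcal E_{S,a}],\qquad s_S(U)=(-1)^{|U|}\,\mathbf 1[U\subseteq S].$$
There are at least $L$ pairs $(S,a)$, and $\langle y_{S,a},s_S\rangle=Q^a$. If $S\not\subseteq S'$, then $\langle y_{S',a},s_S\rangle=0$, since toggling a fixed element of $S\setminus S'$ pairs off terms of opposite sign.

Assign a target phase to each word. Starting from $t=0$, process the sets $S$ in order of increasing size, and add to $t$ a vector $\vartheta s_S$ with
$$\vartheta=2\pi\sum_{0\le a<|S|/q}g_aQ^{-a-1},\qquad g_a\in\{0,\dots,Q-1\}.$$
The phases of words belonging to earlier sets do not change. The phase $\langle y_{S,a},t\rangle$ increases by $Q^a\vartheta$, which lies in $[2\pi g_a/Q,\,2\pi(g_a+1)/Q)$ modulo $2\pi$. We can therefore choose the digits so that every phase ends within $2\pi/Q$ of its target.

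Keep any $L$ of the words. For each $c\in\mathbb C^L$, the targets $-\arg c_l$ give
$$\max_t\operatorname{Re}\sum_lc_le_{y_l}(t)\ge\alpha\|c\|_1 .$$
By the separation theorem, the convex hull of the vectors $(e_{y_l}(t))_l$ contains every $z$ with $\|z\|_\infty\le\alpha$. ∎

The next lemma supplies the sharp constant. Random variables are *$J$-wise independent* if every subfamily of at most $J$ of them is independent.

**Lemma 3.** For every $\varepsilon\in(0,1)$ and every sufficiently large integer $b$, there are $J\ge2$ and $\nu_0$ such that the following holds. Let $\nu\ge\nu_0$, and let $\zeta_{U,j}$, for $U\in\{0,1\}^b$ and $1\le j\le\nu$, be $J$-wise independent Steinhaus variables. For any complex coefficients $c_{U,j}$, the random vector $V_U=\sum_jc_{U,j}\zeta_{U,j}$ satisfies
$$\mathbb E\|P_V\|_\infty\ge(1-\varepsilon)\sqrt{\frac{b\ln b}{2^{b+1}\nu}}\;\|c\|_1 .$$

*Proof.* We treat Gaussian vectors, then full independence, then limited independence. Each step loses a factor arbitrarily close to one.

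*Step 1.* The process $Y=2^{-b/2}\operatorname{Re}P_\gamma$ on $\mathbb T^b$ has variance one and correlations at most $\Pi_b(t-t')$. By (F3) with $p=b$, the set $\{\Pi_b>1/\ln b\}$ has measure at most $(\ln b)^{2b}b^{-b/2}$.

Choose a maximal set of points with pairwise values $\Pi_b(t-t')\le1/\ln b$. The translates of $\{\Pi_b>1/\ln b\}$ by these points cover the torus, so there are at least $b^{b/2}(\ln b)^{-2b}$ of them. On these points, compare $Y$ by (F2) with independent normal variables of variance $1-1/\ln b$. As $b\to\infty$, this gives
$$\mathbb E\|P_\gamma\|_\infty\ge(1-o(1))\sqrt{2^b\,b\ln b}.\tag{5}$$
From now on $b$ is fixed and large.

*Step 2.* Let $\Phi(c)$ be the value of $\mathbb E\|P_V\|_\infty$ for fully independent $\zeta_{U,j}$. It is a norm that depends only on the moduli $|c_{U,j}|$. It is invariant under permutations of $j$.

It is also invariant under $U\mapsto U\oplus S$, where $\oplus$ is addition modulo $2$. Indeed, $e_{U\oplus S}(t)=e_S(t)e_U(t')$, where $t'$ reverses the signs of the coordinates at which $S$ is $1$.

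These symmetries act transitively on the indices. Averaging the vector of moduli over them gives
$$\Phi(c)\ge\frac{\|c\|_1}{2^b\nu}\,\Phi(\mathbf 1).$$
By the central limit theorem and the boundedness of second moments, $\Phi(\mathbf 1)/\sqrt\nu\to\mathbb E\|P_\gamma\|_\infty/\sqrt2$. Together with (5), this proves the bound under full independence.

*Step 3.* Under full independence, $P_V(0)$ has second absolute moment $\|c\|_2^2$ and fourth absolute moment at most $2\|c\|_2^4$. Hölder's inequality gives $\Phi(c)\ge\|c\|_2/\sqrt2$. It is therefore enough to show that
$$\mathbb E\|P_V\|_\infty-\Phi(c)\to0\qquad(J\to\infty),$$
uniformly over $\nu$, over $\|c\|_2=1$, and over $J$-wise independent families.

Suppose this fails along a sequence with $J\to\infty$. Let $V^{(J)}$ be the corresponding vectors, and let $\tilde V^{(J)}$ be their fully independent counterparts. They lie in a space of fixed dimension, and their mixed moments agree up to order $J$.

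By (F1), the $\tilde V^{(J)}$ are uniformly subgaussian. Along a subsequence, they converge in law and in all moments to a subgaussian law. Such a law is determined by its moments, so $V^{(J)}$ converges to it as well. Both sequences have bounded second moments, so the expectations of the norm $v\mapsto\|P_v\|_\infty$ have the same limit. This is a contradiction. ∎

**Proposition 6.** If $m/\ln n\to\infty$ and $n/(m\ln m)\to\infty$, then
$$\sigma(n,m)\le(1+o(1))\sqrt{2n/(m\ln m)} .$$

*Proof.* Fix $\varepsilon$, a large $b$, and the corresponding $J$ and $\nu_0$ from Lemma 3. Choose $Q=2^q$ with $\sqrt b\ln b\le Q<2\sqrt b\ln b$. Put
$$\kappa'=\lceil J\log_2(2n)\rceil,\qquad\kappa=\Big\lfloor\frac{m-2-\kappa'}{b+1}\Big\rfloor .$$
Take $\alpha$, $L$ and $y_1,\dots,y_L$ from Lemma 2, and let $\nu=\lceil n/(2^bL)\rceil$. The hypotheses give $\kappa'=o(m)$ and
$$L\sim\frac{m\ln m}{2(b+1)\ln Q},\qquad\nu\to\infty,\qquad2^bL\nu\sim n .\tag{6}$$

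*The allocation.* We allocate $2^bL\nu$ robots and discard the surplus afterwards. This number is eventually between $n$ and $2n$. Index the robots by triples $(l,U,j)$ with $1\le l\le L$, $U\in\{0,1\}^b$ and $1\le j\le\nu$.

Choose words $z_{l,U,j}\in\{0,1\}^{\kappa'}$ such that any $J$ of them are linearly independent modulo $2$. The Gilbert–Varshamov greedy choice works, because each new word must avoid at most $(2n)^{J-1}<2^{\kappa'}$ sums of earlier words. No $J$ of these words satisfy a nontrivial integer relation. Hence, for uniform $w\in\mathbb T^{\kappa'}$, the variables $e_{z_{l,U,j}}(w)$ are $J$-wise independent Steinhaus variables.

Give robot $(l,U,j)$ the code
$$\big(1,\ y_l,\ U_1y_l,\ \dots,\ U_by_l,\ z_{l,U,j}\big).$$
These codes are distinct and nonzero and have at most $m-1$ coordinates. After padding with zeros they form an admissible allocation $A$. The first group contains every robot, so $\sigma(A)=\operatorname{Sid}(A)$.

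*The estimate.* Fix $c\in\mathbb C^A$ and $w\in\mathbb T^{\kappa'}$, and define
$$V_l(w)_U=\sum_j\alpha^{1+|U|}\,c_{l,U,j}\,e_{z_{l,U,j}}(w).$$
Given arbitrary phases $\beta_{l,i}$, Lemma 2 provides independent random $t^0,\dots,t^b\in\mathbb T^\kappa$ with $\mathbb E\,e_{y_l}(t^i)=\alpha e^{\mathrm i\beta_{l,i}}$. By independence,
$$\mathbb E\,P_c(0,t^0,\dots,t^b,w)=\sum_le^{\mathrm i\beta_{l,0}}P_{V_l(w)}(\beta_{l,1},\dots,\beta_{l,b}).$$
The phases can be optimized separately for each $l$. Thus, for every $w$,
$$\|P_c\|_\infty\ge\sum_l\|P_{V_l(w)}\|_\infty .$$
Average over $w$ and apply Lemma 3 to each $l$:
$$\|P_c\|_\infty\ge(1-\varepsilon)\,\alpha^{b+1}\sqrt{\frac{b\ln b}{2^{b+1}\nu}}\;\|c\|_1 .$$
Together with (6), this yields
$$\limsup\ \sigma(n,m)^2\,\frac{m\ln m}{2n}\le\frac{1}{(1-\varepsilon)^2\alpha^{2b+2}}\cdot\frac{2(b+1)\ln Q}{b\ln b}.$$
As $b\to\infty$, we have $2\ln Q\sim\ln b$. We also have $\alpha^{2b+2}\to1$, because $1-\alpha\le2\pi^2/(b\ln^2b)$. Let $b\to\infty$ and then $\varepsilon\to0$. ∎

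### 6.3 Proof of Theorem 3

Part (b) follows from Propositions 3 and 6.

For (c), let $N=2^{m-1}$. The hypothesis implies $N/2\le n<N$, so $m=m_0(n)$ and Theorem 2 gives the upper bound. Proposition 4 gives
$$\sigma(n,m)\ge\frac{n}{(1+\sqrt2)\sqrt N}\ge\frac{\sqrt n}{4}.$$

The lower bound in (a) follows from (3) and Proposition 3, taking $c_0\le1$.

For the upper bound, we may assume that $m$ is large in terms of $\eta$, since this excludes only finitely many pairs $(n,m)$. By Proposition 6, there is an absolute constant $C$ such that
$$\sigma(n,m)\le2\sqrt{n/(m\ln m)}\qquad\text{if } m\ge C\ln n\text{ and }n\ge Cm\ln m .\tag{7}$$
Let $n_1=\lceil Cm\ln m\rceil$. For large $m$ we have $m\ge C\ln n_1$. There are three cases.

- If $n\le n_1$, then $\sigma(n,m)\le\sigma(n_1,m)=O(1)$ by (7).
- If $n>n_1$ and $m\ge C\ln n$, then (7) applies directly.
- If $n>n_1$ and $m<C\ln n$, let $k'$ be the least integer with $n\le(1-\eta)2^{k'}$. Then $m/C<k'\le m-1$ and $2^{k'}\le4n$. Proposition 5 and monotonicity give
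$$\sigma(n,m)\le\frac{78}\eta\sqrt{\frac{4n}{k'\ln k'}}\le C_\eta\sqrt{\frac n{m\ln m}} .$$

This completes the proof. ∎

**Remark 3.** Theorem 3 leaves the order of the stretch open in one range: $m=m_0(n)$, with the number $2^{m-1}-n$ of unused codes $o(n)$ but much larger than $\sqrt n$. There, Proposition 3 and Theorem 2 determine it within a factor $O(\sqrt{\ln n\,\ln\ln n})$.

## 7 Conclusion

This paper determines which group allocations make a swarm of robots with a common turning radius controllable or STLC in positions. In the open plane, with collisions disregarded, a linear number of steps suffices even with the fewest groups that allow STLC. With any larger number $m$ of groups, the optimal stretch has order $\max\{1,\sqrt{n/(m\ln m)}\}$, and its leading constant is $\sqrt2$ when $\ln n\ll m\ll n/\ln n$.

The plan of Theorem 2 is explicit and applies to every swarm size. The allocations of Section 6 are asymptotic, and we make no claim about their performance for small swarms. The range in Remark 3 remains open, as does the optimal time for short or tightly confined motions when reorientations are counted.
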